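# A Maximal Ensemble Size for Per-Particle Robust Ensemble Kalman Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outlier-robust ensemble Kalman filter can weight an observation once for the whole ensemble or separately for each member. We ask whether this choice affects long-time stability, and show that it does. With per-particle weights, the stochastic diffusion score matching filter diverges almost surely on every exponentially unstable linear system once the ensemble is sufficiently *large*. This holds in any dimension, for any observation matrix, and even without outliers. As the ensemble size $M$ increases, our lower bound on the growth rate of the spread approaches the rate of an ensemble that assimilates no data. For a scalar signal with multiplier $a$ and kernel threshold $q$, we find the exact growth rate and the exact critical size, approximately $2q^2/(|a|-1)$. Below it the error is ergodic. Above it one member runs away and the gains of all others tend to one. The average-particle filter for the same signal is ergodic for every $M\ge6$.

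## 1 Introduction

Ensemble Kalman filters (EnKFs) [1, 2] replace the forecast covariance by a sample covariance, and a larger sample is normally regarded as safer. On linear Gaussian systems the EnKF converges to the Kalman filter as the ensemble grows [3]. For scalar signals, including unstable ones, Del Moral and Horton [4] prove that the convergence is uniform in time. For chaotic signals, accuracy has been linked to a minimum ensemble size [5].

Generalised Bayesian inference makes the analysis step robust by down-weighting observations that lie far from the forecast. Examples are the weighted observation likelihood filter (WoLF) of Duran-Martin et al. [6] and the diffusion score matching (DSM) filter of Reimann and Reich [7]. In an ensemble, the distance can be measured from the ensemble mean or from each member. Following [6], these are the *average-particle* and *per-particle* variants. Reimann and Reich describe both for the stochastic DSM EnKF and use the first in their experiments. The per-particle variant is attractive because its weights need no Gaussian approximation of the observation marginal. The guarantees in [6, 7] concern a single update, or the covariance of the non-ensemble filter under a hypothesis on the innovations. We know of no long-time comparison of the two variants.

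We show that the per-particle variant has a *maximum* ensemble size. A member far from the truth regards a good observation as an outlier. Its only route back is its own contribution to the sample covariance, and this contribution is divided by $M$.

The closest earlier phenomena arise from non-linear dynamics. Catastrophic filter divergence was studied in [8] and proved for a specially constructed non-linear model in [9]. In ensemble clustering [10], a square root filter splits into one outlier and a cluster. That effect was found to be transient, and absent from the stochastic EnKF. Here the model is linear, the filter is stochastic, and the split is permanent. Our starting point is the principle from control theory that bounded corrections cannot hold an unstable system against unbounded noise (see e.g. [11]). It does not settle the question, because the bound on the corrections grows with the ensemble spread. Indeed, small ensembles can be stable.

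**Structure and contributions.** Section 2 defines the filters. Section 3 shows that a per-particle analysis step reduces a suitable logarithmic measure of spread by only $O(\log\log M/\log M)$ on average. Section 4 deduces almost sure exponential divergence for general linear systems (Theorem 4.1), with consequences for the ensemble mean and for non-linear signals. Section 5 determines the exact threshold for a scalar signal (Theorem 5.5) and proves that the average-particle filter has no such threshold (Proposition 5.6). Section 6 discusses the scope of the results.

## 2 Setup and motivation

We write $|\cdot|$ for the Euclidean norm, $|r|_B^2=r^TBr$, $\|\cdot\|$ for the spectral norm, and $\rho(A)$ for the spectral radius. The variables $\zeta,\zeta_1,\zeta_2,\dots$ are independent standard Gaussians. Constants $C<\infty$ may change from line to line.

**Assumption 1.LS** (Linear system). For $n\ge1$,
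$$X_n=A_nX_{n-1}+Q_n^{1/2}W_n\in\mathbb R^{d_X},\qquad Y_n=H_nX_n+R_n^{1/2}V_n\in\mathbb R^{d_Y},$$
where

- the matrices are deterministic, with $Q_n\succeq0$ and $R_n\succ0$,
- the $W_n$ are i.i.d. standard Gaussian and independent of $X_0$, and
- the law of $(V_n)$ is arbitrary.

The $M$ members start as independent draws from a Gaussian with covariance $P_0\succ0$. They are propagated by
$$x_n^{f,(i)}=A_nx_{n-1}^{a,(i)}+Q_n^{1/2}W_n^{(i)}.$$
A bar denotes an ensemble mean, and $P_n$ is the forecast sample covariance with normalisation $1/(M-1)$. Dropping the time index, the analysis step is
$$x^{a,(i)}=x^{f,(i)}+K_i\big[\tilde y_i-Hx^{f,(i)}+N_i^{1/2}\xi_i\big],\qquad K_i=PH^T(N_i+HPH^T)^{-1}.\tag{1}$$
The vectors $W_n^{(i)}$ and $\xi_i$ are standard Gaussian. All draws made by the filter are mutually independent and independent of the signal and the data.

The **per-particle DSM EnKF** uses the innovations $r_i=y-Hx^{f,(i)}$ and the inverse multi-quadratic kernel $k^2(r)=(1+|r|^2_{R^{-1}}/q^2)^{-1}$, with
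$$N_i=\frac{R}{2k^2(r_i)},\qquad \tilde y_i=y-2N_i\nabla k^2(r_i)=y+\frac{2k^2(r_i)}{q^2}\,r_i.\tag{2}$$
These formulas result from making the substitution described in [7, Section 5.1]. The **average-particle DSM EnKF** instead gives all members the same $N=R/(2k^2(\bar r))$ and $\tilde y=y-2N\nabla k^2(\bar r)$, with the kernel standardised by $HPH^T+R$ in place of $R$. The default tuning is $q^2=d_Y$. Throughout, we put $c=2q^2$.

To see what can go wrong in (2), give one member the error $tu$, where $Hu\ne0$, and let $t\to\infty$ with the other members fixed. Then $P/t^2\to uu^T/M$ and $N_1/t^2\to|Hu|^2_{R^{-1}}R/c$. Both matrices grow at the same rate. Substituting in (1), the analysis error of this member, divided by $t$, converges in distribution to $Fu$, where
$$F=\frac{M+\sqrt c\,\zeta}{M+c}.\tag{3}$$
Thus only a fraction $c/(M+c)$ of the error is removed on average, however accurate the observations are. For large $M$ this is too little to offset an unstable forecast. The work lies in showing that an arbitrary ensemble is driven to divergence.

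## 3 The per-particle analysis step

### 3.1 Bounded increments

The general argument uses a single property of (2).

**Assumption 2.$\kappa$** (Bounded standardised innovations). The quantities $N_i\succ0$ and $\tilde y_i$ in (1) are functions of the forecast ensemble and the data, and $|\tilde y_i-Hx^{f,(i)}|_{N_i^{-1}}\le\kappa$ for a constant $\kappa>0$.

For (2), put $t=|r_i|_{R^{-1}}$. Then $kt\le q$ and $2k^2t/q^2=2t/(q^2+t^2)\le1/q$, so the assumption holds with $\kappa=\sqrt2(q+1/q)$. The WoLF analogue, $N_i=R/k^2(r_i)$ and $\tilde y_i=y$, has $\kappa=q$.

**Lemma 3.1** (Drift and noise of a member). *Let Assumption 2.$\kappa$ hold, let $\ell\in\mathbb R^{d_X}$, and put $\sigma^2=\ell^TP\ell$. Given the forecast ensemble and the data, the increments $\ell^T(x^{a,(i)}-x^{f,(i)})$ are independent with laws $\mathcal N(\delta_i,\tau_i^2)$, where*
$$|\delta_i|\le\kappa\tau_i,\qquad\tau_i\le\sigma/2.$$

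*Proof.* Put $g_i^T=\ell^TK_iN_i^{1/2}$. Then $\tau_i=|g_i|$ and $\delta_i=g_i^TN_i^{-1/2}(\tilde y_i-Hx^{f,(i)})$, which gives the first bound. With $B=N_i^{-1/2}HP^{1/2}$, we have $K_iN_i^{1/2}=P^{1/2}B^T(I+BB^T)^{-1}$. The singular values of $B^T(I+BB^T)^{-1}$ have the form $x/(1+x^2)\le1/2$. This gives the second bound. ∎

### 3.2 Persistence of the ensemble spread

Lemma 3.1 obstructs contraction in two ways. If many members lie near the edge of the ensemble, a fixed fraction of them move outwards. If only a few do, then $\sigma$ is too small to move them far. The following functional combines the two cases.

For $u\in\mathbb R^M$ with order statistics $u_{(1)}\le\dots\le u_{(M)}$, set
$$D_j(u)=u_{(M+1-j)}-u_{(j)},\qquad \Phi(u)=\max_{1\le j\le M/2}\Big(\frac jM\Big)^\theta D_j(u),\qquad\theta=\frac{3\log\log M}{\log M}.$$

**Lemma 3.2** (Loss of spread in one cycle). *Let $u\in\mathbb R^M$ have sample standard deviation $\sigma>0$. Let $u_i'=u_i+\delta_i+s_i\zeta_i$, where $|\delta_i|\le\kappa s_i$ and $t\le s_i\le t+\sigma$ for some $t\ge0$. There are $C$ and $M_0$, depending only on $\kappa$, such that:*

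*(i) $\mathbb P(D_1(u')\le\eta D_1(u))\le C\eta$ for every $\eta>0$.*

*(ii) For $M\ge M_0$, the loss $L=\log^+(\Phi(u)/\Phi(u'))$ satisfies $\mathbb EL\le C\theta$ and $\mathbb EL^2\le C(\log\log M)^2$.*

*Proof.* (i) We may assume $\eta\le1/4$. Write $D=D_1(u)=u_i-u_j$. Then $u_i'-u_j'\sim\mathcal N(D+\delta,s^2)$ with $|\delta|\le2\kappa s$. The case $s=0$ is trivial. If $|\delta|\le D/4$, the interval $[-\eta D,\eta D]$ is at distance at least $D/2$ from the mean, and there any Gaussian density is at most $1/D$. Otherwise $s\ge D/(8\kappa)$, and the density is at most $4\kappa/D$ everywhere. Since $D_1(u')\ge|u_i'-u_j'|$, (i) follows.

(ii) We have $M^{-\theta}D_1\le\Phi\le D_1$ and $M^\theta=(\log M)^3$. Hence (i) gives $\mathbb P(L>x)\le C(\log M)^3e^{-x}$, which proves the bound on $\mathbb EL^2$.

Take $M_0$ large enough that $\theta\le1/4$, and write $\Phi=\Phi(u)$ and $D_j=D_j(u)$. Comparing with the sum of squares about a median,
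$$(M-1)\sigma^2\le\sum_{j\le M/2}D_j^2\le\Phi^2\sum_{j\le M}(M/j)^{1/2}\le2M\Phi^2.$$
Thus $\sigma\le2\Phi$.

*Case 1: some $j\in[\sqrt M,M/2]$ satisfies $(j/M)^\theta(D_j+2t)\ge\Phi$.* Put $p=\mathbb P(\zeta\ge\kappa+1)$. Each of the $j$ largest entries moves up by at least $t$ if $\zeta_i\ge\kappa+1$. Each of the $j$ smallest moves down by at least $t$ if $\zeta_i\le-\kappa-1$. By Chebyshev's inequality, at least $j'=\lceil pj/2\rceil$ entries in each group do so, except with probability at most $8/(p\sqrt M)$. Then $D_{j'}(u')\ge D_j+2t$, and so $L\le\theta\log(2/p)$.

*Case 2: there is no such $j$.* Considering $j=\lfloor M/2\rfloor$ shows that $t\le\Phi$, so $s_i\le3\Phi$ for all $i$. Moreover, the maximum defining $\Phi$ is attained at some $j<\sqrt M$. Except with probability at most $2/M$, all $|\zeta_i|$ are at most $2\sqrt{\log M}$. Order statistics are 1-Lipschitz in the maximum norm, so on this event
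$$\Phi(u')\ge\Phi\Big[1-6M^{-\theta/2}\big(\kappa+2\sqrt{\log M}\big)\Big]\ge\Phi\Big[1-\frac C{\log M}\Big].$$

In both cases, for $M_0$ large, $L\le C\theta$ outside an event of probability at most $CM^{-1/2}$. By the Cauchy–Schwarz inequality, this event contributes at most $CM^{-1/4}\log\log M\le C\theta$ to $\mathbb EL$. ∎

## 4 Divergence of large ensembles

### 4.1 Growth of the spread

**Assumption 3.U** (Exponential instability). There are $\Lambda>0$ and non-zero vectors $\ell_n$, $n\ge0$, such that $A_n^T\ell_n=\ell_{n-1}$ and $\limsup_n n^{-1}\log|\ell_n|\le-\Lambda$.

For constant $A$ with $\rho(A)>1$, this holds with $\Lambda=\log\rho(A)$. To see this, take $A^Tz=\omega z$ with $|\omega|=\rho(A)$ and $\operatorname{Re}z\ne0$, and put $\ell_n=\operatorname{Re}(\omega^{-n}z)$.

**Theorem 4.1** (Almost sure divergence). *Let Assumptions 1.LS, 2.$\kappa$ and 3.U hold. There are $C_\kappa$ and $M_0$, depending only on $\kappa$, such that for every $M\ge M_0$, almost surely,*
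$$\liminf_{n\to\infty}\frac1n\log\|P_n\|^{1/2}\ \ge\ \Lambda-\varepsilon_M,\qquad\varepsilon_M=C_\kappa\frac{\log\log M}{\log M}.$$
*In particular, the spread diverges exponentially for every sufficiently large $M$.*

*Proof.* Let $u_n=(\ell_n^Tx_n^{f,(i)})_{i\le M}$, with sample variance $\sigma_n^2=\ell_n^TP_n\ell_n$. Let $\mathcal F_n$ be generated by the entire signal, all the data, and the forecast ensembles up to time $n$. By Assumption 3.U,
$$u_{n+1,i}=\ell_n^Tx_n^{a,(i)}+\ell_{n+1}^TQ_{n+1}^{1/2}W_{n+1}^{(i)}.$$
By Lemma 3.1, given $\mathcal F_n$, the step from $u_n$ to $u_{n+1}$ has the form required in Lemma 3.2, with $t^2=\ell_{n+1}^TQ_{n+1}\ell_{n+1}$ and $s_i^2=t^2+\tau_i^2$. Since $P_0\succ0$, we have $\sigma_1>0$ almost surely. By Lemma 3.2(i), the same then holds for every $\sigma_n$.

The losses $L_n=\log^+(\Phi(u_n)/\Phi(u_{n+1}))$ have conditional means at most $\varepsilon_M$ and uniformly bounded second moments. The strong law for martingale differences gives $\limsup_n n^{-1}\sum_{m<n}L_m\le\varepsilon_M$. Finally,
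$$\Phi(u_1)\exp\Big(-\sum_{m<n}L_m\Big)\le\Phi(u_n)\le D_1(u_n)\le\sqrt{2M}\,|\ell_n|\,\|P_n\|^{1/2}.$$
Taking logarithms proves the claim. ∎

For constant $A$ and $Q$, the spread of an ensemble that is never updated grows at rate $\log\rho(A)$. The observations therefore reduce the growth rate by an amount that vanishes as $M\to\infty$, whatever $H$ and $R$ are.

### 4.2 The ensemble mean and non-linear signals

The diverging members do not cancel in the state estimate.

**Corollary 4.2** (Divergence of the mean). *Let Assumption 1.LS hold with constant matrices, $(A,H)$ observable, and identically distributed $V_n$ with $\mathbb E\log^+|V_1|<\infty$. If $M\ge M_0$ and $\varepsilon_M<\log\rho(A)$, the per-particle DSM EnKF satisfies, almost surely,*
$$\liminf_{n\to\infty}\frac1n\log\max_{n\le m\le n+d_X}|\bar x^a_m-X_m|\ \ge\ \log\rho(A)-\varepsilon_M.$$

*Proof.* Rescale the observations so that $R=I$, and put $b_n^2=\|HP_nH^T\|$. Constants may now depend on $M$ and on the system.

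Let $\Delta_n(z)$ be the range of $z^Tx_n^{f,(i)}$ over $i$. By Lemmas 3.1 and 3.2(i) and the Borel–Cantelli lemma, for each fixed $z$ we eventually have $\Delta_{n+1}(z)\ge n^{-2}\Delta_n(A^Tz)$. The rows of $H,HA,\dots,HA^{d_X-1}$ span $\mathbb R^{d_X}$. Applying the inequality to these rows gives, eventually,
$$\|P_n\|^{1/2}\le Cn^{2d_X}\max_{0\le j<d_X}b_{n+j}.\tag{4}$$

Consider a time at which $b_n\ge\max(1,|\bar r_n|)$. Then all $|r_i|\le2\sqrt M\,b_n$. Since $\sum_i|r_i|^2\ge(M-1)b_n^2$, some member has $|r_i|\ge b_n/2$. For this member, $N_i=\nu I$ with $\nu$ comparable to $b_n^2$.

Let $z$ be a leading unit eigenvector of $HP_nH^T$. Then $z^THK_iN_i^{1/2}\xi_i$ has standard deviation $b_n^2\sqrt\nu/(b_n^2+\nu)\ge b_n/C$. Given $\mathcal F_n$, the variable $z^TH(\bar x_n^a-X_n)$ is therefore Gaussian with standard deviation at least $b_n/C$. Its modulus is below $n^{-2}b_n$ with probability at most $Cn^{-2}$. By the Borel–Cantelli lemma, for all large $n$,
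$$b_n\le1+|\bar r_n|+Cn^2|\bar x^a_n-X_n|.$$
The moment condition gives $|\bar r_n|\le C|\bar x^a_{n-1}-X_{n-1}|+e^{o(n)}$ almost surely. Combine these two bounds with (4) and Theorem 4.1. ∎

For a non-linear signal, a standard requirement is that errors remain of the order of the observation noise, uniformly in time [5]. Let $X_n=f(X_{n-1})$ be a fixed orbit of a $C^1$ map, observed as $Y_n=HX_n+\eta R^{1/2}V_n$. Run the per-particle DSM EnKF with forecast map $f$, observation covariance $\eta^2R$ and initial law $\mathcal N(X_0,\eta^2P_0)$. Denote its forecast covariance by $P_n^\eta$.

**Corollary 4.3** (Loss of noise-scaled accuracy). *Suppose that $A_n=Df(X_{n-1})$ satisfies Assumption 3.U, that $M\ge M_0$, and that $\varepsilon_M<\Lambda$. Then $\eta^{-2}\sup_n\mathbb E\|P_n^\eta\|\to\infty$ as $\eta\to0$.*

*Proof.* Use the same noise variables for all $\eta$, and divide the errors by $\eta$. The rescaled analysis step is continuous and does not depend on $\eta$. The rescaled forecast map $e\mapsto[f(X_{n-1}+\eta e)-f(X_{n-1})]/\eta$ converges locally uniformly to $e\mapsto A_ne$. Hence $\eta^{-2}P_n^\eta\to P_n$ almost surely for each $n$, where $P_n$ belongs to the linear filter with $Q_n=0$. By Fatou's lemma, the lower limit in question is at least $\sup_n\mathbb E\|P_n\|$. This is infinite by Theorem 4.1. ∎

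For a diffeomorphism with a compactly supported ergodic measure and positive top Lyapunov exponent $\Lambda$, Assumption 3.U holds along almost every orbit. This follows from the multiplicative ergodic theorem [12] applied to the matrices $A_n^{-T}$, whose smallest exponent is $-\Lambda$.

### 4.3 Other perturbations

Theorem 4.1 uses the fact that member $i$ is perturbed with covariance $N_i$. Other choices do not restore a bound that is uniform in time and ensemble size.

**Proposition 4.4** (Arbitrary centred perturbations). *In the setting of Theorem 4.1, replace $N_i^{1/2}\xi_i$ by any perturbations that are centred given $\mathcal F_n$, for example zero or draws from $\mathcal N(0,R)$. For each $\Lambda'<\Lambda$ there is $b>0$ such that, for all $M\ge2$,*
$$\sup_n e^{-\Lambda'n}\,\mathbb E\|P_n\|^{1/2}\ge b\sqrt{\log M}.$$

*Proof.* The drift bound $|\delta_i|\le\kappa\sigma_n/2$ is unchanged. Following the two extreme members gives $\mathbb E[D_1(u_{n+1})\mid\mathcal F_n]\ge D_1(u_n)-\kappa\sigma_n$.

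Suppose the supremum equals $B<\infty$. Then $\mathbb E\sigma_n\le B|\ell_n|e^{\Lambda'n}$ is summable, and $\mathbb ED_1(u_n)\le\sqrt{2M}\,\mathbb E\sigma_n\to0$. Summing over $n$ gives
$$\mathbb ED_1(u_1)\le\kappa B\sum_n|\ell_n|e^{\Lambda'n}.$$
The left side is the expected range of $M$ i.i.d. non-degenerate Gaussians, which is at least a constant times $\sqrt{\log M}$. ∎

## 5 The exact threshold for a scalar signal

We now show that, for a scalar signal, stability is decided by comparing $\log|a|$ with
$$\gamma(M)=-\mathbb E\log|F|=\log(M+c)-\mathbb E\log|M+\sqrt c\,\zeta|.$$

**Assumption 4.S** (Scalar system). Assumption 1.LS holds with

- $d_X=d_Y=1$, $A_n=a$ with $|a|>1$, $Q_n=Q>0$, and the normalisation $H_n=R_n=1$,
- $V_n$ i.i.d. and independent of the signal, with $\mathbb E|V_1|^3<\infty$, and
- filter parameters $q\ge1$ and $M\ge6$.

This includes the default tuning, correctly specified Gaussian noise, and the Gaussian mixtures used in [7]. The assumption is in force throughout the section, and constants may depend on everything in it.

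The forecast errors $e_i(n)=x_n^{f,(i)}-X_n$ form a Markov chain on $\mathbb R^M$. We write $e$ for its current state, $P$ for the sample variance of $e$, and a prime for values one cycle later. With observation noise $v$ and independent $w,w_i\sim\mathcal N(0,Q)$, the per-particle chain is
$$e_i'=\mu_i+aK_i\sqrt{N_i}\,\xi_i+w_i-w,\qquad\mu_i=a\,[e_i+\psi(r_i)],$$
where
$$r_i=v-e_i,\quad N_i=\frac12+\frac{r_i^2}c,\quad K_i=\frac P{P+N_i},\quad\psi(r)=\frac{cPr}{cP+q^2+r^2}\Big(1+\frac2{q^2+r^2}\Big).$$
Given $(v,w)$, the $e_i'$ are independent Gaussians with variances $s_i^2=a^2K_i^2N_i+Q$. Since $2|r|/(q^2+r^2)\le1$,
$$|\mu_i|\le|a|\big((1-K_i)|e_i|+|v|+1\big),\qquad|e_i'|\le|a||e_i|\Big(1-K_i+\frac{|\xi_i|}{\sqrt c}\Big)+\Xi_i,\tag{5}$$
where $\Xi_i=|a|(1+|v|)(1+|\xi_i|)+|w_i-w|$. Fix $v_0$ with $\mathbb P(|v|\le v_0)\ge1/2$.

We call the chain *ergodic* if it has a unique invariant probability measure and converges to it in total variation from every initial law. For both variants, the transition given $v$ is a non-degenerate Gaussian whose parameters are continuous in $(e,v)$. The transition density is therefore bounded away from zero on products of compact sets. Hence the chain is irreducible and aperiodic, and compact sets are small. By Foster's criterion [13, Theorems 11.3.4 and 13.3.3], it is ergodic if there is a locally bounded $\mathcal V\ge0$ whose drift $\mathbb E\mathcal V'-\mathcal V$ is bounded above, and is at most a negative constant outside a compact set.

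### 5.1 Two Gaussian estimates

**Lemma 5.1** (Contraction rate). *The function $\gamma$ is strictly decreasing on $(1,\infty)$, and $\gamma(M)=\log(1+c/M)+O(M^{-2})$ as $M\to\infty$. For $c\ge2$ and $M\ge6$,*
$$\mathbb E\log|\zeta/\sqrt c|<-\gamma(M).\tag{6}$$

*Proof.* Let $h(\mu)=\mathbb E\log|\mu+\zeta|$. We use the identities
$$\log x=\int_0^\infty\frac{e^{-t}-e^{-tx}}t\,dt,\qquad\mathbb Ee^{-t(\mu+\zeta)^2}=(1+2t)^{-1/2}e^{-t\mu^2/(1+2t)}.$$
Differentiating in $\mu>0$ and substituting $s=(1+2t)^{-1/2}$ gives
$$h'(\mu)=\mu\int_0^1e^{-\mu^2(1-s^2)/2}\,ds\ \ge\ \frac{1-e^{-\mu^2}}\mu\ \ge\ \frac\mu{1+\mu^2}.$$
Therefore $\gamma'(M)\le\frac1{M+c}-\frac M{M^2+c}<0$ for $M>1$. The right side of (6) minus the left side equals
$$h(M/\sqrt c)-h(0)-\log(1+M/c)\ \ge\ \tfrac12\log(1+M^2/c)-\log(1+M/c).$$
This is positive when $M(1-1/c)>2$. The expansion follows from $\mathbb E\log|1+\eta\zeta|=O(\eta^2)$, which is obtained by Taylor's formula on $\{|\eta\zeta|\le1/2\}$ and the Cauchy–Schwarz inequality on its complement. ∎

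The next lemma is a mildly anisotropic form of a classical bound for non-central $\chi^2$ variables.

**Lemma 5.2** (Inverse moments). *Let $G\sim\mathcal N(\mu,\Gamma)$ in $\mathbb R^m$, where $m\ge5$ and $\Gamma\succeq s^2I\succ0$. Then $\mathbb E|G|^{-4}\le C_ms^{-4}$. If also $\Gamma\preceq\frac98s^2I$, then*
$$\mathbb E|G|^{-2}\le\frac1{|\mu|^2+s^2/2},\qquad\mathbb E|G|^{-4}\le\frac{C_m}{(|\mu|^2+s^2)^2}.$$

*Proof.* The density is at most $Cs^{-m}$, so splitting the expectation at $|G|=s$ gives the first claim. Under the additional hypothesis, the density on $\{|x|\le|\mu|/2\}$ is at most $Cs^{-m}e^{-|\mu|^2/(9s^2)}\le C|\mu|^{-m}$. Splitting at $|G|=|\mu|/2$ gives $\mathbb E|G|^{-4}\le C|\mu|^{-4}$, and the last claim follows.

For the remaining claim, put $g=\|\Gamma\|$ and $m'=\operatorname{tr}\Gamma/g>4$. Each eigenvalue $g_j$ of $\Gamma$ satisfies $1+2tg_j\ge(1+2tg)^{g_j/g}$. Hence
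$$\mathbb Ee^{-t|G|^2}\le(1+2tg)^{-m'/2}e^{-t|\mu|^2/(1+2tg)}.$$
Integrating over $t>0$ with the substitution $x=t/(1+2tg)$,
$$\mathbb E|G|^{-2}\le\int_0^{1/(2g)}(1-2gx)^{m'/2-2}e^{-x|\mu|^2}dx\le\frac1{|\mu|^2+\operatorname{tr}\Gamma-4g}.$$
Finally, $\operatorname{tr}\Gamma-4g\ge s^2/2$. ∎

We apply this, given $v$, to $G=\Pi e'$, where $\Pi$ is the orthogonal projection onto the $(M-1)$-dimensional space of centred vectors. Thus $P'=|G|^2/(M-1)$. Let $s=\min_is_i$, and let $P_\mu$ be the sample variance of the $\mu_i$. If $\max_is_i^2\le\frac98s^2$, then
$$\mathbb E\big[1/P'\mid v\big]\le\frac1{P_\mu+s^2/(2M)},\qquad\mathbb E\big[1/P'^2\mid v\big]^{1/2}\le\frac C{P_\mu+s^2}.\tag{7}$$

### 5.2 Recovery of a displaced ensemble

The whole ensemble might reject the data together. To exclude this as a permanent state, we measure its displacement relative to its spread by
$$Z=\frac{\bar e^2}{T},\qquad T=P+p_0,\qquad p_0=\frac Q{4Ma^2}.$$

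**Lemma 5.3** (Recovery and separation). *There are $Z_0\ge1$ and $b>0$ such that:*

*(i) $\mathbb EZ'\le Z-b$ whenever $Z>Z_0$.*

*(ii) $\mathbb E[Z'^{3/2}]\le C$ whenever $Z\le Z_0$.*

*(iii) For each $L$ there is $p>0$ such that, from any state with $Z\le Z_0$, with probability at least $p$ some $i$ satisfies $|e_i'|\ge L(1+\max_{j\ne i}|e_j'|)$.*

*Proof.* (i) All $o(1)$ terms below are uniform as $Z\to\infty$. In this limit $|\bar e|\to\infty$ and $|e_i-\bar e|\le\sqrt{MP}=o(|\bar e|)$. On $\{|v|>|\bar e|/2\}$, the bound (5) gives $\mathbb E[Z'\mid v]\le C(1+v^2)$. This event therefore contributes $o(1)$ to $\mathbb EZ'$.

Fix $|v|\le|\bar e|/2$. All $r_i$ have the sign of $-\bar e$, are comparable to $\bar e$ in modulus, and satisfy $r_i/r_j=1+o(1)$. They lie in one of the two half-lines $\{r^2\ge cP+q^2\}$, on each of which $\psi$ is non-increasing. Hence $|\mu_i-\mu_j|\ge|a||e_i-e_j|$. Also, $\psi(r_i)$ has the sign of $-\bar e$ and modulus comparable to $P/|\bar e|=o(|\bar e|)$. For some $b_1>0$ we thus have
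$$P_\mu\ge a^2P,\qquad\bar\mu^2\le a^2(\bar e^2-b_1P),\qquad s_i^2=(1+o(1))s^2,\qquad Q\le s^2\le C(1+P^2/\bar e^2).$$

Write $\bar e'=\bar\mu+g$. Given $v$, the centred variable $g$ is jointly Gaussian with $G$ and has variance at most $Cs^2$. The vector $\operatorname{Cov}(G,g)=M^{-1}\Pi(s_i^2)_{i\le M}$ has norm $o(s^2)$. Hence $g_0=\mathbb E[g\mid G,v]$ has standard deviation $o(s)$. Moreover, $\mathbb E[g/P'\mid v]=\mathbb E[g_0/P'\mid v]$. Expanding $Z'\le(\bar\mu+g)^2/P'$ and using (7) and the Cauchy–Schwarz inequality,
$$\mathbb E[Z'\mid v]\le\frac{\bar e^2-b_1P}{T+p_0}+o(1)\frac{|\bar e|s}T+C\frac{s^2}T.$$
For $Z\ge1$ and some $b_2>0$, the three terms are controlled by
$$\frac{\bar e^2-b_1P}{T+p_0}=Z-\frac{p_0Z+b_1P}{T+p_0}\le Z-b_2\Big(1+\frac ZT\Big),$$
$$\frac{|\bar e|s}T\le C\Big(1+\sqrt{\frac ZT}\Big),\qquad\frac{s^2}T\le\frac CZ\Big(1+\frac ZT\Big).$$
So $\mathbb E[Z'\mid v]\le Z-b_2/2$ for large $Z$, which proves (i).

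(ii) If $Z\le Z_0$, then $\max_ie_i^2\le C(1+P)$. We claim that
$$|\mu_i|\le C(s_i+|v|)\quad\text{for all }i.\tag{8}$$
If $P\le\max(1,v^2)$, this follows from (5) and $s_i^2\ge Q$. Otherwise $N_i\le CP$, so $K_i\ge1/C$ and $s_i\ge|r_i|/C$, and (5) again gives (8).

Choose $j$ with $s_j=s$. Since $|\bar e'|\le|e_j'|+\sqrt{MP'}$, we have $Z'\le2M+2e_j'^2/P'$. Hölder's inequality, (8) and the first claim of Lemma 5.2 give
$$\mathbb E\big[|e_j'|^3P'^{-3/2}\mid v\big]\le\mathbb E\big[|e_j'|^{12}\mid v\big]^{1/4}\,\mathbb E\big[P'^{-2}\mid v\big]^{3/4}\le C(1+|v|)^3.$$
Integrating over $v$ proves (ii).

(iii) Condition on $(v,w)$ with $|v|\le v_0$ and $|w|\le1$. By (8), the $e_j'/s_j$ are independent Gaussians with unit variance and bounded means. Let $i$ maximise $s_i$. With probability bounded below, $|e_j'|\le s_j$ for all $j\ne i$ and $|e_i'|\ge L(1+Q^{-1/2})s_i$. These inequalities imply the claim. ∎

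### 5.3 An isolated member

For $\alpha\in(0,1/8]$, put $U_i=\sum_{j\ne i}|e_j/e_i|^\alpha$, with $U_i=\infty$ if $e_i=0$. By the *isolated limit* we mean $|e_1|\to\infty$ and $U_1\to0$. The same statements hold for any other index.

**Lemma 5.4** (Isolation persists). *For every sufficiently small $\alpha$, the following hold.*

*(i) In the isolated limit, $e'/e_1\to(aF,0,\dots,0)$ in distribution, while $\mathbb E|e_1/e_1'|^{1/2}$ and $\mathbb E|e'|/|e_1|$ remain bounded.*

*(ii) There are $\beta<1$ and $C$ such that $\mathbb EU_1'\le\beta U_1+C|e_1|^{-\alpha}$ whenever $U_1$ and $1/|e_1|$ are sufficiently small.*

*Proof.* Use the same noise variables for all states, with $\xi_1$ multiplied by the sign of $e_1$. In the isolated limit $P/e_1^2\to1/M$ and, almost surely, $N_1/e_1^2\to1/c$ and $N_j/e_1^2\to0$ for $j\ge2$. Thus $K_1\to c/(M+c)$ and $K_j\to1$. The convergence in (i) therefore holds almost surely, with $F$ a function of $\xi_1$. The bound on $\mathbb E|e'|/|e_1|$ follows from (5).

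If $|v|\le|e_1|/2$, then $s_1$ is comparable to $|e_1|$. Otherwise we use $s_1\ge\sqrt Q$. In both cases $s_1\ge|e_1|/(C(1+|v|))$. Since $\sup_\mu\mathbb E|\mu+s_1\zeta|^{-1/2}\le Cs_1^{-1/2}$, this completes (i).

For (ii), the bound (5) gives, for $j\ge2$,
$$\Big|\frac{e_j'}{e_1'}\Big|^\alpha\le\Big|\frac{e_j}{e_1}\Big|^\alpha\Big(1-K_j+\frac{|\xi_j|}{\sqrt c}\Big)^\alpha\Big|\frac{ae_1}{e_1'}\Big|^\alpha+|e_1|^{-\alpha}\,\Xi_j^\alpha\Big|\frac{e_1}{e_1'}\Big|^\alpha.$$
The random factors multiplying $|e_j/e_1|^\alpha$ and $|e_1|^{-\alpha}$ are bounded in $L^2$, by (i), the Cauchy–Schwarz inequality and $4\alpha\le1/2$. The expectation of the first therefore converges to $\mathbb E|\zeta/\sqrt c|^\alpha\,\mathbb E|F|^{-\alpha}$. This function of $\alpha$ equals one at zero, and its derivative there is negative by (6). It is thus less than one for small $\alpha>0$. Summing over $j$ proves (ii). ∎

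### 5.4 The maximal ensemble size

**Theorem 5.5** (Sharp threshold). *Under Assumption 4.S, consider the per-particle DSM EnKF and put $\lambda=\log|a|-\gamma(M)$.*

*(i) If $\lambda>0$, then almost surely there is a member $i$ such that*
$$\frac1n\log|e_i(n)|\to\lambda,\qquad\frac{e_j(n)}{e_i(n)}\to0\quad\text{for all }j\ne i.\tag{9}$$
*Moreover, $n^{-1}\log|\bar e(n)|\to\lambda$, and the gain of every member $j\ne i$ tends to one.*

*(ii) If $\lambda<0$, the error chain is ergodic. In particular, the errors are bounded in probability, uniformly in time.*

*Proof.* (i) Since $\mathbb E\log|aF|=\lambda>0$, we can take $\alpha$ in Lemma 5.4 so small that also $\mathbb E|aF|^{-\alpha}<1$. By Lemma 5.4(i), $\mathbb E|e_1/e_1'|^\alpha$ converges to this number in the isolated limit. Put
$$\Theta=U_1+B|e_1|^{-\alpha}.$$
By Lemma 5.4(ii), for $B$ large there are $\beta_1<1$ and $\eta>0$ such that $\mathbb E\Theta'\le\beta_1\Theta$ on $\{\Theta\le\eta\}$.

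Start the chain, at time zero, from a state with $\Theta\le\eta/2$. Let $\tau$ be the first time that $\Theta>\eta$. The stopped process is a non-negative supermartingale, so $\mathbb P(\tau=\infty)\ge1/2$. Also $\mathbb E[\Theta(n);\tau>n]\le\beta_1^n\eta$, so $\Theta(n)\to0$ almost surely on $\{\tau=\infty\}$.

By Lemma 5.4(i), for $\eta$ small the increments of $\log|e_1(n)|$ have bounded conditional second moments before time $\tau$. Their conditional means tend to $\lambda$ as $\Theta\to0$. The martingale strong law gives (9) with $i=1$ on $\{\tau=\infty\}$.

Let $E$ be the shift-invariant event that (9) holds for some $i$. By symmetry and Lemma 5.3(iii), its probability is bounded away from zero over all starting states in $\{Z\le Z_0\}$. By Lemma 5.3(i), the chain visits this set infinitely often almost surely. Lévy's zero–one law states that $\mathbb P(E\mid e(1),\dots,e(n))\to\mathbf 1_E$, so $\mathbb P(E)=1$.

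On $E$ we have $\bar e(n)\sim e_i(n)/M$ and $P_n\sim e_i(n)^2/M$. Since $V_n=o(n)$ almost surely, $N_j/P_n\to0$ for $j\ne i$. This proves the remaining claims.

(ii) Put $S=\log(1+|e|)$ and $U=\min_iU_i$. By (5), $\mathbb ES'-S\le C_0$ for all states. With $b$ from Lemma 5.3 and $C_1=(C_0+1)/b$, define
$$\mathcal V=S+C_1Z+C_2\min(U,\eta).$$
We choose $\eta$ first and then $C_2$.

In the isolated limit, $S'-S\to\log|aF|$ in distribution, with uniformly integrable positive part. Hence $\limsup\mathbb E(S'-S)\le\lambda$. Further, $Z\to1/M$ and $Z'\to1/M$ in probability, so Lemma 5.3(ii) gives $\mathbb E(Z'-Z)\to0$. We can therefore fix $\eta$ and $L$ such that, on $\{U\le\eta,\ |e|\ge L\}$, the drift of $S+C_1Z$ is at most $\lambda/2$ and Lemma 5.4(ii) applies to the largest member. There are three regions to check.

- On $\{U>\eta,\ Z>Z_0\}$, the last term of $\mathcal V$ cannot increase. The drift is at most $C_0-C_1b=-1$.
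- On $\{U>\eta,\ Z\le Z_0\}$, the drift of $S+C_1Z$ is bounded above, by Lemma 5.3(ii). By Lemma 5.3(iii), $\mathbb P(U'\le\eta/2)\ge p$ for some $p>0$. The last term therefore decreases by at least $C_2p\eta/2$ on average. Choose $C_2$ so that the total drift is at most $-1$.
- On $\{U\le\eta,\ |e|\ge L\}$, the drift is at most $\lambda/2+CC_2|e|^{-\alpha}$. This is at most $\lambda/4$ for large $|e|$.

The remaining states form a bounded set, on which the drift is bounded above. Foster's criterion applies. ∎

By Lemma 5.1, $\lambda$ increases strictly with $M$ and tends to $\log|a|$. The ensemble sizes in (ii) are therefore exactly those below a single threshold, and those in (i) are the ones above it. For fixed $q$ and $|a|\downarrow1$, the solution of $\gamma(M_*)=\log|a|$ is
$$M_*=\frac{2q^2}{|a|-1}+O(1).$$
The threshold does not depend on $Q$ or on the law of the observation noise. For example, with $a=1.1$ and the default $q=1$,
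$$\gamma(20)\approx0.0978>\log1.1\approx0.0953>\gamma(21)\approx0.0933.$$
This filter is ergodic with 20 members and diverges almost surely with 21.

### 5.5 Comparison with average-particle weights

**Proposition 5.6** (No maximal size for a common weight). *Under Assumption 4.S, the error chain of the average-particle DSM EnKF is ergodic for every $M\ge6$.*

*Proof.* All members now share the gain $K=P/(P+N)$, where
$$N=\frac12+\frac{(v-\bar e)^2}{c(P+1)}\le C(1+Z+v^2).$$
Thus $\mu_i=a[(1-K)e_i+K\tilde v]$ with $|\tilde v|\le|v|+1$, and $s_i^2=s^2=a^2K^2N+Q$ for all $i$. Given $v$, the variables $\bar e'$ and $P'$ are independent, and $\bar e'$ has variance at most $2s^2$. By (7),
$$\mathbb E[Z'\mid v]\le\frac{[(1-K)\bar e+K\tilde v]^2}{(1-K)^2P+2p_0+K^2N/(2M)}+C.$$
Apply $(x_1+x_2)^2/(y_1+y_2)\le x_1^2/y_1+x_2^2/y_2$ with $x_2=K\tilde v$ and $y_2=K^2N/(4M)$, omitting the second term if $K=0$. Since $K^2N=(1-K)^2P^2/N$, we obtain
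$$\mathbb E[Z'\mid v]\le\frac{\bar e^2}{T+p_0+P^2/(4MN)}+C(1+v^2)\le\frac Z{1+b_3/\sqrt N}+C(1+v^2)$$
for some $b_3>0$. The last step uses $N\ge1/2$ and the arithmetic–geometric mean inequality.

On $\{|v|\le v_0\}$ we have $N\le C(1+Z)$. It follows that $\mathbb EZ'\le Z-b_4\sqrt Z+C$ for some $b_4>0$. Also,
$$\mathbb E[P'\mid v]=a^2\frac{PN}{P+N}+Q\le a^2N+Q,$$
so $\mathbb E\sqrt{P'}\le C(1+\sqrt Z)$. For small $\eta>0$, the drift of $Z+\eta\sqrt P$ is therefore at most $C-\frac12b_4\sqrt Z-\eta\sqrt P$. This tends to $-\infty$ as $|e|\to\infty$, and Foster's criterion applies. ∎

## 6 Discussion

**Robustness and stability.** Assumption 2.$\kappa$ bounds the influence of a bad observation on a good member. It equally bounds the influence of a good observation on a bad member. The resulting instability eventually removes the robustness as well. In Theorem 5.5(i), the runaway member inflates the sample variance until the other members accept, with gain tending to one, any outlier that is small compared with the exponentially growing spread. Multiplicative covariance inflation is no remedy. It only increases $\Phi$, so the proof of Theorem 4.1 still applies. A common weight avoids the mechanism, because no member can then reject an observation on its own.

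**Scope of the results.** Theorem 4.1 is general, but the ensemble sizes it requires are very large, and we do not claim that $\varepsilon_M$ is optimal. The exact threshold is proved only for scalar signals with $q\ge1$ and $M\ge6$, and the boundary case $\lambda=0$ is left open. Ergodicity here asserts convergence in distribution and no moment bounds. Localisation and the hard-threshold weights of [6] are not covered. For non-linear signals we prove the loss of noise-scaled accuracy, which is weaker than divergence.

Since (3) holds in every dimension, it suggests the guideline $M\lesssim2q^2/(e^\Lambda-1)$, where $\Lambda$ is the error growth rate per cycle. For the Lorenz-63 configuration of [7], $\Lambda\approx0.045$ and $q^2=1$ give about 40 members. Beyond the scalar linear case this guideline is a heuristic. The experiments in [7] use average-particle weights and are not affected.

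## 7 Conclusion

The two ways of weighting a robust stochastic EnKF behave differently over long times. With per-particle DSM weights, every exponentially unstable linear system admits only finitely many stable ensemble sizes, even when the observation model is correct. For scalar signals the threshold is explicit and can be as small as a few tens of members, while the average-particle filter remains ergodic as the ensemble grows. The main remaining question is the exact threshold when several unstable modes compete for the ensemble covariance.
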